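\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\DN}{(\underline{DN})}
\newcommand{\OO}{\mathcal O}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\area}{\operatorname{area}}

\title{Many Norms, One Permutation: Uniqueness of Bases in Stable Nuclear Spaces with $\DN$ and $(\Omega)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basis of a Fr\'echet space is measured by infinitely many norms at once. The quasi-equivalence problem asks whether two bases of a nuclear Fr\'echet space agree in all these norms after one permutation and one rescaling. Bessaga's conjecture asks the same for a basis of a complemented subspace and a subsequence of the ambient basis. We prove both statements for all stable nuclear spaces with Vogt's properties $\DN$ and $(\Omega)$, which hold for the holomorphic functions on every connected Stein manifold. Without stability, we prove that $n$ copies of one basis can be matched into $n+1$ copies of the other, for every $n$. The proof makes all norms constrain one nonsingular matrix and reads the permutation from its determinant. As a consequence, Dragilev's uniqueness theorem for the disc extends to every complete Reinhardt domain in $\mathbb C^2$, bounded or not, and to the product of any connected Stein manifold with a disc or a plane. We also obtain a domain of holomorphy in $\mathbb C^3$ whose function space has pairwise non-isomorphic Cartesian powers.
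\end{abstract}

\section{Introduction}

A basis turns a function space into a sequence space, and one would like to know how much of that sequence space depends on the choice. Consider the holomorphic functions on the unit disc. Dragilev \cite{Dra} proved that every basis, once reordered and rescaled, is the image of the monomials under an automorphism. Two bases related in this way are called \emph{quasi-equivalent}. Now replace the disc by an unbounded Reinhardt domain in $\mathbb C^2$. Along an exhaustion by compact sets, some monomials grow forever, some stay bounded, and some grow for a long time and then stop. Any matching with a second basis must preserve all of this behaviour. We therefore ask:
\begin{center}
\emph{When does one permutation match two bases in every norm?}
\end{center}

For nuclear Fr\'echet spaces this is the quasi-equivalence problem of Dragilev and Mityagin \cite{Mit61,Zob,Cias}. Its version for complemented subspaces is Bessaga's conjecture \cite{Bes}. Quasi-equivalence is known for power series spaces \cite{Mit61,Mit71}, for spaces with a regular basis \cite{CR,Kon}, and for certain Cartesian products \cite{Zah73}. In these spaces the basis vectors can be ordered by growth, in one or two chains. Unbounded Reinhardt domains have no such order in general, and they give a continuum of non-isomorphic spaces \cite{Zah77}. For arbitrary bases, the general published result is weak equivalence \cite{KZ}: each vector has a partner, but there is no bound on the number of vectors sharing one.

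The difficulty is that a matching which respects some norms need not respect the others. Our approach comes from Li, Zhang and Zheng \cite[Lemma~3.4]{LZZ}, who meet this difficulty for three structural views of a latent variable. They observe that all three views restrict the nonzero entries of the same nonsingular matrix. Any nonzero term of its Leibniz expansion therefore aligns them simultaneously. We take one view for each norm. There are now infinitely many views, and the change-of-basis matrix may violate each of them. We show that, on a band of comparable basis vectors, all offending entries can be deleted without lowering the rank.

We obtain three results.
\textbf{In general,} for a space with $\DN$ and $(\Omega)$, we prove Bessaga's conjecture up to a multiplicity ratio arbitrarily close to one (Theorem~\ref{thm:ratio}).
\textbf{For stable spaces} in this class, we settle Bessaga's conjecture and the quasi-equivalence problem exactly (Theorem~\ref{thm:exact}).
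\textbf{For holomorphic functions,} we extend Dragilev's theorem to all complete Reinhardt domains in $\mathbb C^2$ and to products with arbitrary connected Stein manifolds, and we show that stability can fail in $\mathbb C^3$ (Section~\ref{sec:hol}).
We do not settle the exact statement for all unstable spaces in the class.

\section{Preliminaries}

This section describes bases by weights and defines the matchings we seek.

\textbf{Weights.} Throughout, $F$ and $E$ are real or complex nuclear Fr\'echet spaces with bases $e=(e_i)_{i\in I}$ and $f=(f_j)_{j\in J}$. By the Dynin--Mityagin theorem \cite[\S28]{MV}, their topologies are given by increasing sequences of seminorms
\[
\|x\|_p=\sum_i|x_i|\,a_{i,p},\qquad \|y\|_p=\sum_j|y_j|\,b_{j,p}.
\]
By the Grothendieck--Pietsch criterion, each $p$ has a $q$ with $\sum_i a_{i,p}/a_{i,q}<\infty$, where $0/0=0$. We write $F\le_c E$ if $F$ is isomorphic to a complemented subspace of $E$. We write $ne$ for the basis of $F^n$ made of $n$ copies of $e$.

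\begin{definition}[Admissible pairs]\label{def:adm}
A set $\Gamma\subseteq I\times J$ is \emph{admissible} if there are numbers $t_{ij}>0$ such that every $p$ has a $q$ and a $C$ with
\[
b_{j,p}\le C\,t_{ij}a_{i,q},\qquad t_{ij}a_{i,p}\le C\,b_{j,q}\qquad\text{for all }(i,j)\in\Gamma .
\]
We write $e\preceq f$ if some injection $\pi:I\to J$ has an admissible graph.
\end{definition}

Finite unions of admissible sets are admissible. The graph of $\pi$ satisfies these inequalities exactly when $e_i\mapsto f_{\pi(i)}/t_{i\pi(i)}$ extends to an isomorphic embedding. Thus $e\preceq f$ says that $e$ is quasi-equivalent to a subsequence of $f$, and it implies $F\le_c E$. Bessaga's conjecture is the converse implication. Quasi-equivalence is the case of a bijective $\pi$.

\begin{definition}[Vogt's properties]
The space $F$ has $\DN$ if there is a $p$ such that every $k$ has $l$, $C$ and $\tau\in(0,1)$ with
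\[
\|x\|_k\le C\|x\|_p^{1-\tau}\|x\|_l^{\tau}\qquad(x\in F).
\]
It has $(\Omega)$ if every $p$ has a $q$ such that every $k$ has $C$ and $\tau\in(0,1)$ with
\[
\|u\|^*_q\le C(\|u\|^*_p)^{1-\tau}(\|u\|^*_k)^{\tau}\qquad(u\in F'),
\]
where $\|\cdot\|_p^*$ denotes the dual norm.
\end{definition}

Both properties are isomorphic invariants and pass to finite products and complemented subspaces \cite[\S29]{MV}. For every connected Stein manifold $M$, the space $\OO(M)$ is nuclear and has both \cite{AKT}.

\begin{definition}[Stability]
A space $G$ is \emph{stable} if $G^2\cong G$. We call it \emph{weakly stable} if $G^{n+1}\le_c G^n$ for some $n\ge1$.
\end{definition}

\begin{definition}[Loss]
Let $\psi$ be nondecreasing with $\psi(p)\ge p$. An operator $T$ has \emph{loss} $\psi$ if $\|Tx\|_p\le\|x\|_{\psi(p)}$ for all $x$ and $p$.
\end{definition}

\section{Alignment Theory}

Lemmas~\ref{lem:scale} and~\ref{lem:inv} turn Vogt's properties into a uniform bound on inverses. Lemma~\ref{lem:band} uses that bound to align all norms on a band. Theorems~\ref{thm:ratio} and~\ref{thm:exact} assemble the bands. All proofs are given in Appendix~\ref{app:proofs}.

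\subsection{Measuring all norms by one scale}

\begin{lemma}[A single scale]\label{lem:scale}
Suppose that:
\begin{enumerate}
\item[i.] $F$ has $\DN$ and $(\Omega)$.
\item[ii.] $A:F\to E$ and $B:E\to F$ are continuous linear maps with $BA=\mathrm{Id}$.
\end{enumerate}
Then one can choose the weights, numbers $s_i\ge1$ and constants $\varepsilon_p,C_p>0$ so that every set $\{i:s_i\le\sigma\}$ is finite, $a_{i,0}>0$, and for all $p\ge0$,
\begin{gather}
\max\{2,\exp(\varepsilon_ps_i)\}\le a_{i,p+1}/a_{i,p}\le \exp(C_ps_i),\label{eq:scale}\\
\|Ax\|_p\le\|x\|_{p+1},\qquad \|By\|_p\le\|y\|_p.\label{eq:AB}
\end{gather}
\end{lemma}

For monomials, $s_i$ is comparable to the degree. The ratios $C_p/\varepsilon_p$ may be unbounded, so vectors of the same scale can grow in very different ways.

\begin{lemma}[Uniform inversion]\label{lem:inv}
Let $R$ be an operator on a finite-dimensional space with norms $\|\cdot\|_p$, and let $\sigma\ge1$. Suppose that:
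\begin{enumerate}
\item[i.] $2\|x\|_p\le\|x\|_{p+1}\le \exp(D_p\sigma)\|x\|_p$ for all $p$.
\item[ii.] $R$ has loss $\psi$.
\item[iii.] $\|Rx\|_r\le \exp(-\varepsilon\sigma)\|x\|_r$ for some $r$ and some $\varepsilon>0$.
\end{enumerate}
Then $\mathrm{Id}-R$ is invertible, and its inverse has a loss depending only on $(D_p)$, $\psi$, $r$ and $\varepsilon$.
\end{lemma}

A contraction in one norm thus controls the inverse in all norms. The bound depends neither on $\sigma$ nor on the dimension.

\subsection{Aligning a band of scales}

Set $s'_j=\log(b_{j,2}/b_{j,0})$, with $s'_j=\infty$ when $b_{j,0}=0$.

\begin{lemma}[Common alignment on a band]\label{lem:band}
In the setting of Lemma~\ref{lem:scale}, there is a $K>1$ with the following property. For every $\Lambda\ge1$ there is an admissible set $\Gamma_\Lambda$ such that, for every $\sigma\ge1$, some injection
\[
\{i:\sigma\le s_i\le\Lambda\sigma\}\longrightarrow\{j:\sigma/K\le s'_j\le K\Lambda\sigma\}
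\]
has its graph in $\Gamma_\Lambda$.
\end{lemma}

The order of the quantifiers matters twice. Since $\Gamma_\Lambda$ is independent of $\sigma$, matchings on different bands can be combined. Since $K$ is independent of $\Lambda$, the gaps needed between bands can be made a small fraction of all scales.

\subsection{Aligning whole bases}

\begin{theorem}[Alignment with ratio tending to one]\label{thm:ratio}
Suppose that $F$ has $\DN$ and $(\Omega)$ and that $F\le_c E$. Then $ne\preceq(n+1)f$ for every $n\ge1$.
\end{theorem}

The ambient space is an arbitrary nuclear Fr\'echet space with a basis. The case $n=1$ says that $e$ splits into two parts, each quasi-equivalent to a subsequence of $f$. Letting $n$ grow shows that any surplus in $E$ gives an exact matching.

\begin{theorem}[Bessaga's conjecture and quasi-equivalence]\label{thm:exact}
Suppose that $F$ has $\DN$ and $(\Omega)$.
\begin{enumerate}
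\item[i.] If $F^{n+1}\le_c E^n$ for some $n\ge1$, then $e\preceq f$.
\item[ii.] If $F\le_c E$ and either space is weakly stable, then $e\preceq f$.
\item[iii.] If $F$ is weakly stable, then all its bases are quasi-equivalent.
\end{enumerate}
\end{theorem}

\paragraph{Discussion.}
In \cite{LZZ}, each view forces exact zeros in the common matrix. Here the zeros have to be created. Deleting the entries that violate one view worsens the loss of the left inverse. Lemma~\ref{lem:inv} bounds the new loss before the next view is chosen, so the next view can be made tolerant enough to absorb it. Earlier views remain satisfied because entries are only deleted. This is why no ordering of the basis is needed.

\section{Spaces of Holomorphic Functions}\label{sec:hol}

We apply the theory to three questions.
\textbf{Q1.} What holds on an arbitrary Stein manifold?
\textbf{Q2.} Does Dragilev's theorem hold on unbounded Reinhardt domains?
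\textbf{Q3.} Is $\OO(M)$ always stable?

\begin{corollary}[Stein manifolds]\label{cor:stein}
Let $M$ be a connected Stein manifold and let $\mathbb D$ be the unit disc.
\begin{enumerate}
\item[i.] If $f$ is a basis of $\OO(M)$ and $e$ is a basis of a complemented subspace, then $ne\preceq(n+1)f$ for all $n$.
\item[ii.] In each of $\OO(M\times\mathbb D)$ and $\OO(M\times\mathbb C)$, any two bases are quasi-equivalent and Bessaga's conjecture holds.
\end{enumerate}
\end{corollary}

The corollary does not assert that a basis exists. On a complete Reinhardt domain the monomials provide one, and in two variables the extra factor can be dropped.

\begin{theorem}[Reinhardt domains in two variables]\label{thm:two}
Let $D\subseteq\mathbb C^2$ be any complete Reinhardt domain. Then every basis of $\OO(D)$ is quasi-equivalent to the monomials. Every basis of a complemented subspace is quasi-equivalent to a set of monomials.
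\end{theorem}

The proof shows that these spaces are all weakly stable. This is special to low dimension.

\begin{theorem}[An unstable domain]\label{thm:three}
There is a complete Reinhardt domain of holomorphy $D\subseteq\mathbb C^3$ such that $\OO(D)$ is not weakly stable. In particular, $\OO(D)^m\cong\OO(D)^n$ only if $m=n$.
\end{theorem}

Here Theorem~\ref{thm:exact} works as an obstruction. It converts an arbitrary complemented embedding into a matching of monomials, which a volume count excludes.

\section{Conclusion}

Under $\DN$ and $(\Omega)$, all norms can be imposed on one matrix without lowering its rank on a band of scales. This settles the quasi-equivalence problem and Bessaga's conjecture for the stable spaces of the class. For the remaining spaces it gives a matching with multiplicity ratio $1+1/n$ for every $n$. Our admissible set depends on $n$, so the argument does not reach ratio one there. Theorem~\ref{thm:three} shows that this remaining case occurs among spaces of holomorphic functions.

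\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:scale}}

Start with any weights for $F$. Discard the first few so that the distinguished seminorm in $\DN$ has index $0$. It is a norm, since its vanishing forces every seminorm to vanish. Let $\alpha_i(k)$ be the logarithms of these weights. Take the $q$ that $(\Omega)$ assigns to $p=0$, and put
\[
s_i=1+\alpha_i(q)-\alpha_i(0).
\]

Apply $(\Omega)$ to the $i$th coordinate functional. Taking logarithms gives
\[
\tau\bigl(\alpha_i(k)-\alpha_i(0)\bigr)\le\log C+s_i-1.
\]
Hence there are constants $C'_k$ with
\begin{equation}\label{eq:up}
\alpha_i(k)-\alpha_i(0)\le C'_ks_i .
\end{equation}
By the Grothendieck--Pietsch criterion, the left side tends to infinity with $i$ for some $k$. The sets $\{i:s_i\le\sigma\}$ are therefore finite.

Apply $\DN$ to $e_i$. This gives
\[
(1-\tau)\bigl(\alpha_i(k)-\alpha_i(0)\bigr)\le\log C+\tau\bigl(\alpha_i(l)-\alpha_i(k)\bigr).
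\]
So every $k\ge q$ has constants $\varepsilon>0$ and $c$ such that, for all sufficiently large $l$ and all $i$,
\begin{equation}\label{eq:low}
\alpha_i(l)-\alpha_i(k)\ge\varepsilon s_i-c .
\end{equation}

Now choose new seminorms alternately on $F$ and $E$. Each is a positive multiple of an old one. The old indices increase strictly and start at $q$ on $F$. Given the $p$th norm of $F$, choose the $p$th seminorm of $E$ to dominate its predecessor and to satisfy $\|By\|_p\le\|y\|_p$. Then choose the next norm of $F$ with index and multiplier so large that $\|Ax\|_p\le\|x\|_{p+1}$ and the lower bound in \eqref{eq:scale} holds. This is possible by continuity and \eqref{eq:low}. The upper bound in \eqref{eq:scale} follows from \eqref{eq:up} and $s_i\ge1$. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}

By (iii), $(\mathrm{Id}-R)^{-1}=\sum_{l\ge0}R^l$. It suffices to treat $p\ge r$. Choose an integer $L\ge1$ with $L\varepsilon\ge D_r+\dots+D_{p-1}$. For $l\ge L$, assumptions (i) and (iii) give
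\[
\|R^lx\|_p\le \exp(L\varepsilon\sigma)\|R^lx\|_r\le \exp\bigl(-(l-L)\varepsilon\bigr)\|x\|_r .
\]
For $l<L$, assumption (ii) gives $\|R^lx\|_p\le\|x\|_{\psi^L(p)}$, where $\psi^L$ is the $L$th iterate. Therefore
\[
\|(\mathrm{Id}-R)^{-1}x\|_p\le\Bigl(L+\frac1{1-\exp(-\varepsilon)}\Bigr)\|x\|_{\psi^L(p)} .
\]
If the constant is at most $2^m$, the right side is at most $\|x\|_{\psi^L(p)+m}$ by (i). Neither $L$ nor $m$ depends on $\sigma$ or on the space. \qed

\subsection{Proof of Lemma~\ref{lem:band}}

Write $Ae_i=\sum_jA_{ji}f_j$. The bound on $A$ in \eqref{eq:AB} is equivalent to
\begin{equation}\label{eq:col}
\sum_j|A_{ji}|\,b_{j,p}\le a_{i,p+1}\qquad\text{for all }i,p .
\end{equation}
Thus every matrix obtained by replacing some entries of $A$ with zeros has loss $p\mapsto p+1$. Define
\[
t_{ij}=\sup_{p\ge0}2^{-p-1}\,b_{j,p}/a_{i,p+1}\in(0,\infty].
\]
Bounding the supremum by a sum and using \eqref{eq:col}, we obtain
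\begin{equation}\label{eq:mass}
\sum_{j:\,A_{ji}\ne0}|A_{ji}|\,t_{ij}\le1 .
\end{equation}

Fix $\Lambda$ and $\sigma$, and let $S=\{i:\sigma\le s_i\le\Lambda\sigma\}$. Let $V$ be the span of the finitely many $e_i$ with $i\in S$, and let $P$ be the coordinate projection onto $V$. By \eqref{eq:scale}, $V$ satisfies assumption (i) of Lemma~\ref{lem:inv} with $D_p=\Lambda C_p$. Moreover,
\begin{equation}\label{eq:gain}
\|x\|_p\le \exp(-\varepsilon_p\sigma)\|x\|_{p+1}\qquad(x\in V).
\end{equation}

\paragraph{Step 1: restricting the rows.}
Choose $K\ge\max\{2,2/\varepsilon_1\}$ so large that
\[
\kappa:=\exp(C_0+C_1+C_2-K+\varepsilon_1/2)
\]
satisfies $\kappa\le1$ and $1+2\kappa\le \exp(\varepsilon_1/4)$. This choice is independent of $\Lambda$ and $\sigma$.

Let $Q_-$ and $Q_+$ be the coordinate projections onto $\{s'_j<\sigma/K\}$ and $\{s'_j>K\Lambda\sigma\}$. For $x\in V$,
\[
\|PBQ_-Ax\|_2\le \exp(\sigma/K)\|Ax\|_0\le \exp(\sigma/K)\|x\|_1\le \exp(-\varepsilon_1\sigma/2)\|x\|_2 .
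\]
Similarly,
\begin{align*}
\|PBQ_+Ax\|_2&\le \exp\bigl((C_0+C_1)\Lambda\sigma\bigr)\|Q_+Ax\|_0\\
&\le \exp\bigl((C_0+C_1-K)\Lambda\sigma\bigr)\|x\|_3\\
&\le \exp\bigl((C_0+C_1+C_2-K)\Lambda\sigma\bigr)\|x\|_2\\
&\le\kappa\exp(-\varepsilon_1\sigma/2)\|x\|_2 .
\end{align*}
Since $V$ is finite-dimensional, the band $\{\sigma/K\le s'_j\le K\Lambda\sigma\}$ contains a finite set $J_0$ such that the other rows of the band also contribute at most $\kappa\exp(-\varepsilon_1\sigma/2)\|x\|_2$.

Let $A_0:V\to E$ be the $J_0\times S$ block of $A$, and put $R_0=PB(A|_V-A_0)$. Then $PBA_0=\mathrm{Id}-R_0$. The operator $R_0$ has loss $p\mapsto p+1$, and
\[
\|R_0x\|_2\le(1+2\kappa)\exp(-\varepsilon_1\sigma/2)\|x\|_2\le \exp(-\varepsilon_1\sigma/4)\|x\|_2 .
\]
By Lemma~\ref{lem:inv}, $B_0=(\mathrm{Id}-R_0)^{-1}PB$ is a left inverse of $A_0$ with a loss $\psi_0$ independent of $\sigma$.

\paragraph{Step 2: imposing one view at a time.}
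Let $k\ge1$. Suppose that $A_{k-1}$ is obtained from $A_0$ by deleting entries, and that it has a left inverse $B_{k-1}:E\to V$ with a loss $\psi_{k-1}$ independent of $\sigma$. Put $q_k=\psi_{k-1}(k+1)$. Say that $(i,j)$ \emph{satisfies view $k$} if
\begin{equation}\label{eq:view}
t_{ij}\,a_{i,k}\le b_{j,q_k}.
\end{equation}
Obtain $A_k$ from $A_{k-1}$ by deleting the entries that fail this view. Each deleted entry has $b_{j,q_k}<t_{ij}a_{i,k}$. Hence \eqref{eq:mass} gives
\[
\|(A_{k-1}-A_k)x\|_{q_k}\le\|x\|_k .
\]
The operator $R_k=B_{k-1}(A_{k-1}-A_k)$ has loss $\psi_{k-1}+1$. By the choice of $q_k$ and by \eqref{eq:gain},
\[
\|R_kx\|_{k+1}\le\|x\|_k\le \exp(-\varepsilon_k\sigma)\|x\|_{k+1}.
\]
We have $B_{k-1}A_k=\mathrm{Id}-R_k$. By Lemma~\ref{lem:inv}, $B_k=(\mathrm{Id}-R_k)^{-1}B_{k-1}$ is a left inverse of $A_k$ with a loss $\psi_k$ independent of $\sigma$. This completes the induction.

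\paragraph{Step 3: reading off the permutation.}
Let $\Gamma_\Lambda$ consist of the pairs satisfying every view. It is independent of $\sigma$ because the $q_k$ are. On $\Gamma_\Lambda$, the numbers $t_{ij}$ are finite, and $b_{j,p}\le2^{p+1}t_{ij}a_{i,p+1}$ by their definition. Together with \eqref{eq:view}, this shows that $\Gamma_\Lambda$ is admissible.

The matrix $A_0$ has finitely many entries, so the sequence $A_k$ is eventually constant. Its final value $A_\infty$ is injective, and every nonzero entry satisfies every view. Choose a nonsingular $|S|\times|S|$ submatrix of $A_\infty$. A nonzero term of its Leibniz expansion gives an injection $\pi:S\to J_0$ with $(A_\infty)_{\pi(i)i}\ne0$ for all $i$. Its graph lies in $\Gamma_\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}

Since $F\le_cE$, Lemmas~\ref{lem:scale} and~\ref{lem:band} apply. Divide $I$ into the layers
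\[
I_m=\{i:K^{3m}\le s_i<K^{3m+3}\},\qquad m\ge0 .
\]
The set $\Gamma=\bigcup_{l=1}^n\Gamma_{K^{3l}}$ is admissible.

Fix $r\in\{0,\dots,n\}$ and remove the layers with $m\equiv r\pmod{n+1}$. The remaining layers form runs $I_m,\dots,I_{m+l-1}$ with $l\le n$. Apply Lemma~\ref{lem:band} with $\sigma=K^{3m}$ and $\Lambda=K^{3l}$. It injects such a run, within $\Gamma$, into
\[
\{j:K^{3m-1}\le s'_j\le K^{3(m+l)+1}\}.
\]
The next run starts at layer $m+l+1$, so its target starts at $K^{3(m+l)+2}$. The targets are therefore disjoint, and the injections combine into one injection $\pi_r$.

Each $i$ lies in the domain of exactly $n$ of the maps $\pi_0,\dots,\pi_n$. Assign one copy of $e_i$ to each such $r$, and send it to $f_{\pi_r(i)}$ in the $r$th copy of $E$. This map is injective and has an admissible graph. \qed

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:stein}}

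For (i), apply Theorem~\ref{thm:ratio} with parameter $n$ to the spaces $F^{n+1}$ and $E^n$. It gives $Ne\preceq Nf$ with $N=n(n+1)$. Forgetting the labels of the copies yields a relation $\Gamma\subseteq I\times J$. It is a union of $N^2$ admissible sets, so it is admissible.

Every $i$ has at most $N$ neighbours in $\Gamma$. Every finite set $S$ has at least $|S|$ neighbours, because its $N|S|$ copies have distinct images. Hall's theorem for families of finite sets \cite{Hall} gives an injection $I\to J$ with graph in $\Gamma$.

For (ii), if $F$ is weakly stable then $F^{n+1}\le_cF^n\le_cE^n$ for some $n$. If $E$ is weakly stable then $F^{n+1}\le_cE^{n+1}\le_cE^n$ for some $n$. In both cases (i) applies.

For (iii), let $e$ and $f$ be bases of $F$. By (ii) there are admissible injections $\pi:I\to J$ and $\pi':J\to I$. The Cantor--Bernstein construction gives a bijection that agrees at each point with $\pi$ or with $(\pi')^{-1}$. Its graph lies in a union of two admissible sets.

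Part (i) of the corollary is Theorem~\ref{thm:ratio}, since complemented subspaces of $\OO(M)$ have both of Vogt's properties. For part (ii), let $U$ be $\mathbb D$ or $\mathbb C$. The map $(u,v)\mapsto u(z,w^2)+w\,v(z,w^2)$ is an isomorphism $\OO(M\times U)^2\to\OO(M\times U)$. Hence Theorem~\ref{thm:exact} applies. \qed

\subsection{Weights on Reinhardt domains}\label{app:rein}

Let $D\subseteq\mathbb C^d$ be a complete Reinhardt domain, and let $\Delta$ be the simplex of probability vectors in $\mathbb R^d$. Put
\[
h(\theta)=\sup\{\langle\theta,\log r\rangle:r\in D\cap(0,\infty)^d\},\qquad\theta\in\Delta .
\]
This function is convex and lower semicontinuous. Since $D$ is open, each affine function in the supremum is strictly below $h$.

Conversely, every convex lower semicontinuous $h:\Delta\to(-\infty,\infty]$ arises in this way. Take the union of the polydiscs whose polyradii satisfy $\langle\cdot,\log r\rangle<h$ on $\Delta$. This union is logarithmically convex, so it is a domain of holomorphy.

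We use the following consequence of compactness.
\begin{itemize}
\item[(C)] If an upward directed family of continuous functions on a compact set has supremum $h$, then every continuous function strictly below $h$ lies below a member of the family.
\end{itemize}

By Cauchy's inequalities, the norms $\sum_k|c_k|r^k$ with $r\in D\cap(0,\infty)^d$ define the topology of $\OO(D)$. Let $g_1<g_2<\cdots$ be any continuous functions on $\Delta$ with supremum $h$. By (C), we may take the logarithmic weights of the monomial $z^k$ to be
\[
\alpha_k(p)=s\,g_p(\theta),\qquad s=k_1+\dots+k_d,\quad\theta=k/s,
\]
with $\alpha_0(p)=0$. We use the same notation for real $k\ge0$. The $g_p$ can be chosen Lipschitz, by taking finite maxima of affine functions and subtracting $1/p$.

\subsection{Proof of Theorem~\ref{thm:two}}

Let $e$ be the monomial basis. The space $\OO(D)$ has both of Vogt's properties, since it equals the function space of the logarithmically convex hull of $D$. By Theorem~\ref{thm:exact}, it suffices to prove $2e\preceq e$.

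Dilate $D$ so that $h>0$, and identify $\Delta$ with $[0,1]$. We first cover $[0,1]$ by at most five intervals of the following types.
\begin{enumerate}
\item[(a)] A compact interval carrying a continuous real function $t$ with $h-t\in\{0,\infty\}$ everywhere.
\item[(b)] An interval $[\theta_1,\theta^*)$, or the mirror image of one, with the following property. For some $\theta_0<\theta_1$, the function $h$ is finite on $[\theta_0,\theta^*)$ and increases strictly and continuously to $h(\theta^*)=\infty$, and $h(\theta_1)\ge20h(\theta_0)$.
\end{enumerate}
If $h\equiv\infty$, then $[0,1]$ has type (a). Otherwise let $[a,b]$ be the closure of $\{h<\infty\}$. Convexity and lower semicontinuity make $h$ continuous from $[a,b]$ to $(0,\infty]$. The intervals $[0,a]$ and $[b,1]$ have type (a) with constant $t$. At each endpoint of $[a,b]$ where $h=\infty$, take a short interval of type (b). The rest of $[a,b]$ lies in a compact interval of type (a) with $t=h$.

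Reserve two of the digits $0,\dots,9$ for each interval. Assign each monomial $(s,\theta)$ with $s\ge1$ to an interval containing $\theta$. For each of the two digits $r$ of that interval, put $s'=10s+r$ and $\rho=s'/s\in[10,20]$. We now choose a direction $\theta'$.

\paragraph{Type (a).}
Set $\theta'=\theta$ and $u_p=g_p-t$. Where $h-t=0$ we have $u_p<0$. So $\max\{20u_p,u_p/20\}<h-t$ on the whole interval. By (C), this maximum is at most $u_q$ for some $q$. Hence
\[
s'u_p(\theta)\le s\,u_q(\theta),\qquad s\,u_p(\theta)\le s'u_q(\theta).
\]
These are the logarithms of the inequalities in Definition~\ref{def:adm}, with scalar $\exp((s'-s)t(\theta))$.

\paragraph{Type (b).}
Define $\theta'\in[\theta_0,\theta)$ by $s'h(\theta')=s\,h(\theta)=:c$. By (C), on $[\theta_0,\theta^*]$ each $g_p$ lies below some function $\min\{h,q\}-1/q$, and conversely. With these functions in place of the $g_p$, the two logarithmic weights are
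\[
\min\{c,ps\}-s/p\qquad\text{and}\qquad\min\{c,ps'\}-s'/p .
\]
Each of them at level $p$ is at most the other at level $20p$. The required inequalities therefore hold with scalar $1$.

\paragraph{Rounding.}
Fix $s$ and $r$. For two directions in the same interval we have
\[
|\theta'-\tilde\theta'|\ge|\theta-\tilde\theta|/\rho .
\]
This is clear for type (a). For type (b), the difference of the values of $h$ is divided by $\rho$. The chord also moves to the left, so by convexity its slope does not increase.

Distinct monomials of degree $s$ therefore give numbers $s'\theta'$ at distance at least one. Rounding these numbers down gives distinct monomials of degree $s'$. It changes the $p$th logarithmic weight by at most the Lipschitz constant of $g_p$.

The degree $s'$ determines $s$ and $r$, so we have an admissible injection on two copies of the nonconstant monomials. Send the two copies of the constant to two monomials of degree below $10$. This proves $2e\preceq e$. \qed

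\subsection{Proof of Theorem~\ref{thm:three}}

\paragraph{The domain.}
Let $Q$ be a closed disc inside the triangle $\Delta$. We choose affine functions $\ell_1,\ell_2,\dots$ with $\max_Q\ell_i=i!$. Put
\[
U_i=\{\theta\in Q:\ell_i(\theta)>0\},\qquad U_i^+=\{\theta\in Q:\ell_i(\theta)\ge i!/2\}.
\]
Assign to each even $j$ an odd $m(j)<j$, so that every odd number occurs infinitely often. We require the following.
\begin{enumerate}
\item[i.] The caps $U_i$ of odd index are pairwise disjoint, and so are those of even index.
\item[ii.] $U_j\subseteq U^+_{m(j)}$ for even $j$.
\item[iii.] $\area U_{i+1}\le2^{-i}\area U_i^+$.
\end{enumerate}
These choices can be made recursively. Every boundary point of $Q$ has arbitrarily small caps around it, and every $U_m^+$ contains a boundary arc. At each step we take the cap small enough to leave an open part of the relevant arc unused.

Define
\[
g_p=\sum_{i\le p}\max\{\ell_i,0\}+p\operatorname{dist}(\cdot,Q)-1/p,\qquad h=\sup_pg_p .
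\]
The $g_p$ are continuous, convex and strictly increasing in $p$. Let $D$ be the domain associated with $h$ in Section~\ref{app:rein}, and let $e$ be its monomial basis.

\paragraph{Weak stability would double volumes.}
Suppose that $\OO(D)^{n+1}\le_c\OO(D)^n$. Iteration gives $\OO(D)^{2(n+1)}\le_c\OO(D)^n$. Theorem~\ref{thm:exact}(i), with $F=\OO(D)^2$, yields $2e\preceq e$.

Thus there is an increasing $\phi$ with $\phi(p)\ge p$, and there are constants $c_p$, such that every matched pair of exponents $k,k'$ has a real $t$ with
\begin{equation}\label{eq:rel}
\alpha_{k'}(p)\le t+\alpha_k(\phi(p))+c_p,\qquad t+\alpha_k(p)\le\alpha_{k'}(\phi(p))+c_p
\end{equation}
for all $p\ge1$. For real $k,k'\ge0$, write $k\approx k'$ if \eqref{eq:rel} holds for some $t$ with all $c_p=0$. We write $(s,\theta)$ and $(s',\theta')$ for the degrees and directions of $k$ and $k'$.

Put $r=\phi(1)$. If $k\approx k'$, then
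\[
\frac{s'}{r(r+1)}\le\alpha_{k'}(r+1)-\alpha_{k'}(r)\le\alpha_k(\phi(r+1))-\alpha_k(1).
\]
Together with the case $p=1$ of \eqref{eq:rel}, this gives $s'+|t|\le Cs$. For matched exponents, the same argument gives $s'+|t|\le C(s+1)$. From here on, constants $C$ depend only on the domain and the matching.

Let $W\subseteq[0,\infty)^3$ be a compact convex body, and let
\[
W'=\{k':k\approx k'\text{ for some }k\in W\}.
\]
The bound above shows that $W'$ is compact. As $T\to\infty$, the lattice points of $TW$ have $(2+o(1))T^3\vol W$ distinct partners. Divide \eqref{eq:rel} by $T$. The rescaled partners and shifts are bounded, and every limit point of the rescaled partners lies in $W'$. Counting lattice points in shrinking neighbourhoods of $W'$ gives
\begin{equation}\label{eq:double}
\vol W'\ge2\vol W .
\end{equation}

\paragraph{A body whose volume does not double.}
Take a large odd $m$ and an even $j>\phi(\phi(m))$ with $m(j)=m$. The functions $L_i(k)=s\,\ell_i(\theta)$ are linear. Define the convex body
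\[
W=\{k:\theta\in Q,\ L_m(k)\le m!,\ L_j(k)\ge j!/4\}.
\]
On $W$ we have $\theta\in U_j\subseteq U_m^+$, and so $s\le2$. Also, $W$ contains all $k$ with $\theta\in U_j^+$ and $1/2\le s\le1$. Hence $\area U_j^+\le C\vol W$.

A direction in $U_j$ lies in no cap other than $U_m$ and $U_j$. For such a direction,
\begin{equation}\label{eq:steps}
\alpha_k(p)=L_m(k)\mathbf 1_{p\ge m}+L_j(k)\mathbf 1_{p\ge j}-s/p .
\end{equation}

Let $k\in W$ and $k\approx k'$. Then $s'+|t|\le C$. Use \eqref{eq:rel} at the levels $m$ and $\phi(m)$, and then as $p\to\infty$. This gives
\begin{equation}\label{eq:pin}
|\alpha_{k'}(\phi(m))-L_m(k)|\le C,\qquad\Bigl|\lim_p\alpha_{k'}(p)-L_m(k)-L_j(k)\Bigr|\le C .
\end{equation}
For large $m$, the limit is finite and positive. So $k'\ne0$ and $\theta'\in Q$. There are three cases.

First, suppose that $\theta'$ lies in no cap of index at least $j$. It lies in at most two caps, so $\lim_p\alpha_{k'}(p)\le C(j-1)!$. For large $j$ this contradicts \eqref{eq:pin}, because $L_j(k)\ge j!/4$.

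Second, consider the points $k'$ whose directions lie in caps of index greater than $j$. By (iii), they fill a volume of at most
\[
C\sum_{i>j}\area U_i\le C2^{-j}\vol W .
\]

Third, suppose that $\theta'\in U_j$. Then \eqref{eq:steps} also holds for $k'$. So \eqref{eq:pin} gives
\[
L_m(k')\le(1+\delta)\,m!,\qquad L_j(k')\ge(1-\delta)\,j!/4,\qquad\delta=C/m! .
\]
Let $k_0$ have degree $1/2$ and a direction that maximizes $\ell_j$ on $Q$. Then $L_m(k_0)\le m!/2$ and $L_j(k_0)=j!/2$. By linearity and the convexity of the cone over $Q$,
\[
\frac{k'+2\delta k_0}{1+2\delta}\in W .
\]
The points of the third case therefore fill a volume of at most $(1+2\delta)^3\vol W$.

Altogether, $\vol W'\le\bigl((1+2\delta)^3+C2^{-j}\bigr)\vol W$. For large $m$ this contradicts \eqref{eq:double}, so $\OO(D)$ is not weakly stable. An isomorphism between two distinct powers would imply weak stability, which proves the last assertion. \qed

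\section{Related Work}

\paragraph{Ordered bases.}
Mityagin extended Dragilev's theorem to power series spaces and brought the Hall--K\"onig theorem into the subject \cite{Mit61,Mit71}. Our closing use of Hall's theorem and of the Cantor--Bernstein construction follows that tradition. Crone and Robinson \cite{CR} and Kondakov \cite{Kon} treated regular bases, for which all the ratios $a_{i,p+1}/a_{i,p}$ are monotone in $i$. Regularity neither implies nor follows from our hypotheses. We assume no monotonicity, and our hypotheses concern the space and not a chosen basis.

\paragraph{Unordered bases.}
The closest earlier work is on the power K\"othe spaces of Zahariuta \cite{Zah75,Zah77}, which include the spaces on Reinhardt domains. Chalov, Terzio\u{g}lu and Zahariuta \cite{CTZ} study those of first type through invariants that count basis vectors in unions of a fixed number of rectangles. They deduce that isomorphic spaces have the same basic subspaces of finite and of infinite type. Theorem~\ref{thm:ratio} compares arbitrary sets of basis vectors with a single admissible relation, and it applies to every space with $\DN$ and $(\Omega)$.

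\paragraph{Existence of bases.}
Whether a complemented subspace has a basis at all is a separate problem. Dronov and Kaplitskii answered it for regular spaces of class $(d_1)$; see \cite{Vogt}. The recent preprint \cite{New} concerns the classes $(d_1)$ and $(d_2)$. We assume that a basis is given and determine its form.

\paragraph{Permutations from a common matrix.}
The plan of placing all views on one nonsingular matrix and taking a Leibniz term is taken from \cite{LZZ}. A related argument appears in persistence theory, where Bjerkevik \cite{Bje} discards distant terms and is left with a triangular matrix of full rank. Both arguments involve finitely many constraints. Lemma~\ref{lem:inv} and the adaptive choice of the levels $q_k$ allow us to impose infinitely many.

\end{document}
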